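\documentclass[a4paper,10pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{\large\textbf{ON THE SHARP UNIQUENESS THRESHOLD FOR NON-REDUCIBLE MULTI-PLAYER CONTROL PROBLEMS AND NEWTON'S METHOD BELOW IT}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study elliptic Nash equilibrium problems with box constraints in which the players observe the state on different sets. Karl and P\"orner proved uniqueness and local superlinear convergence of the semi-smooth Newton method if the regularization parameter $\alpha$ exceeds an offset. For a partition of the domain this offset grows linearly in the number $N$ of players. We replace it by the exact threshold for uniqueness. Without state penalty, the worst-case threshold over all partitions is independent of $N$, and we determine it by a variational formula. It is $N^{1/3+o(1)}$ for a fixed penalty parameter and $N^{1/2+o(1)}$ uniformly in that parameter. Finally, for every $\alpha>0$ and generic data, the number of equilibria is finite and odd, and Newton's method converges locally to each of them with order $3/2$.
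\end{abstract}

\section{Introduction}
Let $N$ players act on the solution $y=Su$ of the Dirichlet problem $-\Delta y=\sum_\nu u^\nu$ in $\Omega$. Player $\nu$ observes the state on a set $\Omega_\nu\subset\Omega$ and solves
\begin{equation}\label{P}
\begin{split}
\min_{u^\nu\in L^2(\Omega)}\ &\frac12\norm{Su-y_d^\nu}_{L^2(\Omega_\nu)}^2+\frac\alpha2\norm{u^\nu}_{L^2(\Omega)}^2+\frac1{2\rho}\norm{(\mu+\rho(Su-\psi))_+}_{L^2(\Omega)}^2\\
\text{s.t.}\quad&u_a^\nu\le u^\nu\le u_b^\nu .
\end{split}
\end{equation}
The last term comes from an augmented Lagrangian treatment of the state constraint $Su\le\psi$, see \cite{KKSW}. We write $\rho=0$ for the Nash equilibrium problem (NEP) without this term.

For identical observation sets the game reduces to one convex minimization problem \cite[Proposition 3.10]{HSK}. The non-reducible case was analyzed by Karl and P\"orner \cite[Theorems 2.2, 2.4 and 4.4]{KP}. They showed that the equilibrium is unique and that the semi-smooth Newton method converges locally superlinearly, provided that
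\begin{equation}\label{offset}
\alpha>\alpha_{\mathrm{off}}:=\frac14\sum_{\nu=1}^N\norm{(\chi_0-\chi_\nu)K}_{L^2(\Omega)\to L^2(\Omega)}^2 .
\end{equation}
Here $K=(-\Delta)^{-1}$, and $\chi_\nu$, $\chi_0$ are the characteristic functions of $\Omega_\nu$ and $\bigcup_\nu\Omega_\nu$. Let $\lambda_1$ be the first Dirichlet eigenvalue. If the sets partition $\Omega$, then testing with the first eigenfunction gives
\begin{equation}\label{offlow}
\alpha_{\mathrm{off}}\ge\frac{N-1}{4\lambda_1^2}.
\end{equation}
A condition of the same kind is used by Ramos \cite[Theorem 1]{Ra} for unconstrained games. Qui and Wachsmuth \cite{QW} prove existence without such a condition and characterize the full stability of a given equilibrium. The uniqueness results in \cite{KP,Ra} rest on strong monotonicity. We are not aware of a result that weakens \eqref{offset} for \eqref{P}, or that shows some restriction on $\alpha$ to be needed.

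We prove the following.
\begin{itemize}
\item There is a threshold $\alpha_*\le\alpha_{\mathrm{off}}$ such that the equilibrium is unique for all data if and only if $\alpha>\alpha_*$. It is positive unless the observation sets coincide. Newton's method converges locally superlinearly for all $\alpha>\alpha_*$ (Theorems \ref{thm:unique} and \ref{thm:newton}).
\item If $\rho=0$ and no point is observed by more than $m$ players, then
\begin{equation}\label{Lambda}
\alpha_*\le m\Lambda,\qquad\Lambda:=\max_{0\ne y\in H_0^1(\Omega)}\frac{2(Ky_+,y_-)_{L^2(\Omega)}}{\norm{\nabla y}_{L^2(\Omega)}^2}\le\frac1{8\lambda_1^2}.
\end{equation}
The value $m\Lambda$ is attained on every domain and for every $N\ge2m$ (Theorem \ref{thm:const}). For partitions this improves \eqref{offset} by a factor of at least $2(N-1)$.
\item For $\rho>0$ the worst case over all partitions grows like $1+\min\{(\rho N)^{1/3},N^{1/2}\}$, up to an arbitrarily small loss in the exponent of the lower bound (Theorem \ref{thm:growth}).
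\item For generic data no condition on $\alpha$ is needed for Newton's method. There is a finite, odd number of equilibria, and the method converges locally to each with order $3/2$ (Theorem \ref{thm:generic}).
\end{itemize}
The last result concerns a range that is used in practice: Example 1 of \cite{KP} has $\alpha=10^{-5}$, while \eqref{offlow} gives $\alpha_{\mathrm{off}}>10^{-3}$ there.

The paper is organized as follows. Section \ref{sec:problem} introduces the threshold and estimates it. Section \ref{sec:ssn} contains the local convergence analysis, and Section \ref{sec:generic} treats arbitrary $\alpha>0$. The construction behind the lower bound for $\rho>0$ is given in the appendix.

\section{The Non-Reducible Problem}\label{sec:problem}
In this section we characterize the values of $\alpha$ for which uniqueness can fail and find out how large they can be.

\subsection{Problem Setting}
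Let $\Omega\subset\R^n$, $n\le3$, be a bounded, connected Lipschitz domain. We write $\norm{\cdot}$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$, and we put $y_\pm:=\max(\pm y,0)$, $U:=L^2(\Omega)^N$ and $X:=C(\bar\Omega)$. Thus $Su=K\sum_\nu u^\nu$. We use the following standard facts.
\begin{itemize}
\item[(K1)] $K\colon L^2(\Omega)\to X$ is compact, see e.g.\ \cite[Theorem 2.6]{QW}. Its norm is denoted by $c_K$.
\item[(K2)] $K$ is self-adjoint and positive on $L^2(\Omega)$, with norm $1/\lambda_1$.
\item[(K3)] The Green function is nonnegative, and it has a positive lower bound on $B\times B$ for every compact $B\subset\Omega$.
\end{itemize}
The sets $\Omega_\nu$ are measurable and have positive measure. We set
\[
\kappa:=\sum_{\nu=1}^N\chi_\nu,\qquad m:=\norm{\kappa}_\infty .
\]
As in \cite{KP}, the \emph{data} are functions $y_d^\nu,u_a^\nu,u_b^\nu,\mu\in L^2(\Omega)$ and $\psi\in X$ with $u_a^\nu\le u_b^\nu$ and $\mu\ge0$. Let $\phi:=\psi-\mu/\rho$ if $\rho>0$ and $\phi:=\psi$ if $\rho=0$. Let $P_\nu$ be the pointwise projection onto $[u_a^\nu,u_b^\nu]$, and let $\Uad\subset U$ be the product of the admissible sets. For $z\in X$ define
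\[
s^\nu(z):=-\frac1\alpha K\big(\chi_\nu(z-y_d^\nu)+\rho(z-\phi)_+\big),\qquad W(z):=\big(P_\nu(s^\nu(z))\big)_{\nu=1}^N .
\]
Each player's problem is convex. Hence the equilibria are exactly the zeros of
\[
G(u):=u-W(Su).
\]
By (K1) and Schauder's theorem on $\Uad$, an equilibrium exists for every $\alpha>0$.

Differences of $G$ can be written in linear form. Let $\DD$ be the set of measurable $\dd=(d_1,\dots,d_N,e)$ with $0\le d_\nu\le1$ and $0\le e\le\rho$. Define $T_\dd\colon X\to U$ and $M_\dd\colon U\to U$ by
\[
(T_\dd y)^\nu:=d_\nu K\big((\chi_\nu+e)y\big),\qquad M_\dd:=\Id+\frac1\alpha T_\dd S .
\]
For $z,z'\in X$ define $\dd(z),\dd(z,z')\in\DD$ pointwise by
\begin{align*}
d_\nu(z)&:=\chi_{\{u_a^\nu<s^\nu(z)<u_b^\nu\}},& e(z)&:=\rho\chi_{\{z>\phi\}},\\
d_\nu(z,z')&:=\frac{P_\nu(s^\nu(z))-P_\nu(s^\nu(z'))}{s^\nu(z)-s^\nu(z')},& e(z,z')&:=\rho\,\frac{(z-\phi)_+-(z'-\phi)_+}{z-z'} .
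\end{align*}
Where a denominator vanishes, we use the value of $d_\nu(z)$ or $e(z)$ instead. Then
\begin{equation}\label{secant}
W(z)-W(z')=-\frac1\alpha T_{\dd(z,z')}(z-z'),\qquad G(u)-G(u')=M_{\dd(Su,Su')}(u-u').
\end{equation}

\subsection{Uniqueness and Non-Uniqueness of Solutions}
\begin{definition}
A number $\alpha>0$ is \emph{singular} if there are $\dd\in\DD$ and $0\ne y\in H_0^1(\Omega)$ with
\begin{equation}\label{sing}
-\alpha\Delta y+\sum_{\nu=1}^Nd_\nu\pi^\nu=0,\qquad\pi^\nu:=K\big((\chi_\nu+e)y\big).
\end{equation}
The \emph{threshold} $\alpha_*$ is the supremum of the singular numbers, and it is zero if there are none.
\end{definition}

The threshold depends only on $\Omega$, the sets $\Omega_\nu$ and $\rho$, and it is nondecreasing in $\rho$. If \eqref{sing} holds, then
\begin{equation}\label{h}
h^\nu:=-\frac1\alpha d_\nu\pi^\nu\quad\text{satisfies}\quad Sh=y,\quad M_\dd h=0,\quad\alpha(h^\nu)^2\le-h^\nu\pi^\nu .
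\end{equation}
Conversely, if $M_\dd h=0$ and $h\ne0$, then $y=Sh$ is nonzero and solves \eqref{sing}. So $\alpha$ is singular if and only if some $M_\dd$ is not injective. Since the operators $T_\dd S$ are uniformly bounded, $\alpha_*$ is finite.

This definition and the error bound below are modelled on the theory of P-matrices for linear complementarity problems \cite{CPS,CX}.

\begin{lemma}\label{lem:inv}
The singular numbers form the interval $(0,\alpha_*]$. For $\alpha>\alpha_*$ all $M_\dd$ are invertible, and $C_\alpha:=\sup_{\dd\in\DD}\norm{M_\dd^{-1}}_{U\to U}$ is finite.
\end{lemma}
\begin{proof}
Suppose that $\alpha_k\to\alpha>0$, $\dd_k\in\DD$, $\norm{h_k}_U=1$ and $\alpha_kh_k+T_{\dd_k}Sh_k\to0$. We claim that $\alpha$ is singular. Along a subsequence, $h_k\rightharpoonup h$ in $U$ and $\dd_k\to\dd\in\DD$ weakly-$*$ in $L^\infty$. By (K1), $Sh_k\to Sh$ uniformly. Hence $(\chi_\nu+e_k)Sh_k\rightharpoonup(\chi_\nu+e)Sh$, and the images under $K$ converge uniformly. Therefore $T_{\dd_k}Sh_k\rightharpoonup T_\dd Sh$, and $M_\dd h=0$. If $h=0$, then $T_{\dd_k}Sh_k\to0$ strongly, which contradicts $\norm{h_k}_U=1$. This proves the claim.

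In particular $\alpha_*$ is singular if it is positive. Multiplying $\alpha$ and all $d_\nu$ in \eqref{sing} by $t\in(0,1)$ gives the first assertion. For $\alpha>\alpha_*$ the claim shows that the $M_\dd$ are uniformly bounded below. They are compact perturbations of the identity, so they are invertible.
\end{proof}

\begin{theorem}\label{thm:unique}
Let $\rho\ge0$.
\begin{itemize}
\item[a)] If $\alpha>\alpha_*$, then \eqref{P} has exactly one equilibrium $\bar u$ for all data, and $\norm{u-\bar u}_U\le C_\alpha\norm{G(u)}_U$ for all $u\in U$.
\item[b)] If $0<\alpha\le\alpha_*$, then there are bounded data with $u_b^\nu-u_a^\nu\ge1$ for which \eqref{P} has at least two equilibria. If $\rho=0$ and \eqref{sing} holds with $\{0,1\}$-valued $d_\nu$, then there are such data with a whole segment of equilibria.
\item[c)] We have $\alpha_*=0$ if and only if all $\Omega_\nu$ coincide up to null sets.
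\end{itemize}
\end{theorem}
\begin{proof}
a) This follows from \eqref{secant} and Lemma \ref{lem:inv}.

b) Take $\dd,y,\pi^\nu,h$ as in \eqref{sing} and \eqref{h}. All of them are bounded. Let $\vartheta:=e/\rho$, with $\vartheta:=0$ if $\rho=0$, and put $\phi_0:=(1-\vartheta)y_+-\vartheta y_-$. Then
\[
\rho(y-\phi_0)_+-\rho(-\phi_0)_+=ey .
\]
Define
\[
\bar u^\nu:=-\frac\rho\alpha K(-\phi_0)_+,\qquad y_d^\nu:=S\bar u,\qquad\phi:=S\bar u+\phi_0 .
\]
For $\rho>0$ this $\phi$ is realized by the constant $\psi:=\norm{\phi}_\infty$ and $\mu:=\rho(\psi-\phi)\ge0$. For $\rho=0$ it plays no role. We obtain
\[
s^\nu(S\bar u)=\bar u^\nu,\qquad s^\nu(S\bar u+y)=\bar u^\nu-\pi^\nu/\alpha .
\]
Choose $[u_a^\nu,u_b^\nu]:=\bar u^\nu+[-1,h^\nu]$ where $\pi^\nu\le0$, and $[u_a^\nu,u_b^\nu]:=\bar u^\nu+[h^\nu,1]$ where $\pi^\nu>0$. Since $h^\nu$ lies between $0$ and $-\pi^\nu/\alpha$, the two functions above project to $\bar u^\nu$ and $\bar u^\nu+h^\nu$. Hence $\bar u$ and $\bar u+h$ are equilibria.

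If $\rho=0$ and the $d_\nu$ are $\{0,1\}$-valued, then $\bar u=0$ and $P_\nu(-t\pi^\nu/\alpha)=th^\nu$ for $t\in[0,1]$. So each $th$ is an equilibrium.

c) Suppose that the sets coincide and that \eqref{sing} holds. Summing the inequality in \eqref{h} gives $\alpha\norm{h}_U^2\le-\int_\Omega(\chi_1+e)y^2\le0$, a contradiction. This direction is known from \cite[Theorem 2.4]{KP}.

Otherwise we may assume $|\Omega_2\setminus\Omega_1|>0$. Take compact sets $E_1\subset\Omega_1$ and $E_2\subset\Omega_2\setminus\Omega_1$ of positive measure, and a compact $B\subset\Omega$ containing both in its interior. Let $y_0:=\chi_{E_1}-t\chi_{E_2}$. By (K1) and (K3), for large $t$ we have
\[
K(\chi_1y_0)=K\chi_{E_1}>0,\qquad K(\chi_2y_0)\le K\chi_{E_1}-tK\chi_{E_2}<0\qquad\text{on }B.
\]
Let $e:=0$. By (K1), a sufficiently fine mollification $y$ of $y_0$ is supported in $B$ and satisfies $\pi^1>0>\pi^2$ on $B$. Put $d_1:=\alpha(\Delta y)_+/\pi^1$ and $d_2:=\alpha(\Delta y)_-/|\pi^2|$ on $B$, and let all remaining values of the $d_\nu$ be zero. Then \eqref{sing} holds, and $\dd\in\DD$ for small $\alpha>0$.
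\end{proof}

Part b) and \cite[Theorems 2.2 and 2.4]{KP} imply $\alpha_*\le\alpha_{\mathrm{off}}$. The control bounds constructed in b) depend on $x$, as the setting of \cite{KP} allows. All sharpness statements below refer to this class of data.

\subsection{The Optimal Constant without State Penalty}
Since \eqref{sing} is not symmetric, no variational formula for $\alpha_*$ is apparent. The worst case over all observation sets does have one.

\begin{theorem}\label{thm:const}
Let $\rho=0$. The maximum $\Lambda$ in \eqref{Lambda} is attained, $0<\Lambda\le1/(8\lambda_1^2)$, and
\[
\alpha_*\le\min\{m,N/2\}\,\Lambda .
\]
For all integers $m\ge1$ and $N\ge2m$ there are observation sets with $\kappa\equiv m$ and $\alpha_*=m\Lambda$. For these sets and $\alpha=m\Lambda$ there are data with a segment of equilibria.
\end{theorem}
\begin{proof}
Write $\langle f,g\rangle:=(Kf,g)$. This is a scalar product with a nonnegative kernel.

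\emph{Step 1: the constant.} The functional $y\mapsto\langle y_+,y_-\rangle$ is continuous on $L^2(\Omega)$, and by (K3) it is positive when $y$ changes sign. By Rellich's theorem $\Lambda$ is attained and positive. Let $y_j$ be the coefficients of $y$ in an orthonormal basis of Dirichlet eigenfunctions with eigenvalues $\lambda_j$. Since $(\lambda_j-2\lambda_1)^2\ge0$,
\[
4\langle y_+,y_-\rangle=\langle|y|,|y|\rangle-\langle y,y\rangle\le\sum_j\Big(\frac1{\lambda_1}-\frac1{\lambda_j}\Big)y_j^2\le\sum_j\frac{\lambda_j}{4\lambda_1^2}\,y_j^2=\frac{\norm{\nabla y}^2}{4\lambda_1^2}.
\]

\emph{Step 2: the upper bound.} Testing \eqref{sing} with $y$ yields $\alpha\norm{\nabla y}^2=\sum_\nu I_\nu$, where
\[
I_\nu:=-\langle d_\nu y,\chi_\nu y\rangle=\langle d_\nu y_+,\chi_\nu y_-\rangle+\langle\chi_\nu y_+,d_\nu y_-\rangle-\langle d_\nu y_+,\chi_\nu y_+\rangle-\langle d_\nu y_-,\chi_\nu y_-\rangle .
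\]
Dropping the last two terms and using $d_\nu\le1$, we get
\[
\sum_\nu I_\nu\le\langle y_+,\kappa y_-\rangle+\langle\kappa y_+,y_-\rangle\le2m\langle y_+,y_-\rangle .
\]
Hence $\alpha\le m\Lambda$. For the other bound put $g_\pm:=d_\nu\chi_\nu y_\pm$. We apply the inequality $a+b\le1+ab$, valid for $a,b\in[0,1]$, to $a=d_\nu(x)\chi_\nu(x')$ and $b=\chi_\nu(x)d_\nu(x')$ under the double integral. It bounds the sum of the first two terms of $I_\nu$ by $\langle y_+,y_-\rangle+\langle g_+,g_-\rangle$. Therefore
\[
I_\nu\le\langle y_+,y_-\rangle+\langle g_+,g_-\rangle-\langle g_+,g_+\rangle-\langle g_-,g_-\rangle\le\langle y_+,y_-\rangle
\]
by the Cauchy--Schwarz inequality. Hence $\alpha\le N\Lambda/2$.

\emph{Step 3: sharpness.} Let $y$ be a maximizer and $v\in H_0^1(\Omega)$. As $t\downarrow0$, dominated convergence gives
\[
t^{-1}\big((y+tv)_\pm-y_\pm\big)\to\pm\chi_{\{\pm y>0\}}v+\chi_{\{y=0\}}v_\pm\quad\text{in }L^2(\Omega).
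\]
The function $t\mapsto2\langle(y+tv)_+,(y+tv)_-\rangle-\Lambda\norm{\nabla(y+tv)}^2$ is maximal at $0$, so its right derivative there is nonpositive. The terms containing $\chi_{\{y=0\}}$ are nonnegative. Thus
\[
\big(\chi_{\{y>0\}}Ky_--\chi_{\{y<0\}}Ky_+,\,v\big)\le\Lambda(\nabla y,\nabla v).
\]
Replacing $v$ by $-v$ gives
\begin{equation}\label{EL}
-\Lambda\Delta y+\chi_{\{y<0\}}Ky_+-\chi_{\{y>0\}}Ky_-=0 .
\end{equation}
Let $m$ players observe $\{y>0\}$. For them $\pi^\nu=Ky_+$, and we choose $d_\nu=\chi_{\{y<0\}}$. Let $m$ further players observe $\{y\le0\}$. For them $\pi^\nu=-Ky_-$, and we choose $d_\nu=\chi_{\{y>0\}}$. If $N>2m$, we split one of these sets among $N-2m+1$ players with the same $d_\nu$. This does not change $\sum_\nu d_\nu\pi^\nu$. Now $m$ times \eqref{EL} is \eqref{sing} with $\alpha=m\Lambda$. The last assertion follows from Theorem \ref{thm:unique} b).
\end{proof}

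\begin{corollary}
Let $\rho=0$ and $N\ge2$. The equilibrium is unique for all pairwise disjoint observation sets and all data if and only if $\alpha>\Lambda$.
\end{corollary}

\subsection{The Augmented NEP}
The penalty is convex and common to all players, and it does not affect \eqref{offset}. It does affect the threshold.

\begin{theorem}\label{thm:aug}
For every $\rho\ge0$,
\[
\lambda_1^2\alpha_*\le\min\Big\{m+\Big(\frac{m^2\rho N}4\Big)^{1/3},\ \ \frac12\norm{\sqrt{N\kappa}-\kappa}_\infty,\ \ \frac{c_K\lambda_1}2\big(mN\max_\nu|\Omega_\nu|\big)^{1/2}\Big\}.
\]
\end{theorem}
\begin{proof}
Let \eqref{sing} hold and put $a:=\alpha\lambda_1^2$, $w:=-\Delta y$, $r_\nu:=K(\chi_\nu y)$ and $q:=K(ey)$. Then
\[
\pi^\nu=r_\nu+q,\qquad\lambda_1\norm y\le\norm w,\qquad\beta^2:=(w,q)=\int_\Omega ey^2\ge0 .
\]

\emph{First bound.} Let $D:=\sum_\nu d_\nu\le N$ and $f:=\sum_\nu d_\nu r_\nu$. By (K3), $|f|\le mK|y|$, so $\norm f\le m\lambda_1^{-2}\norm w$. We test $\alpha w+Dq=-f$ with $q$ and use $\norm q\le\sqrt\rho\,\beta/\lambda_1$. This gives
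\[
\int_\Omega Dq^2\le\frac{\sqrt\rho}{\lambda_1}\norm f\beta-\alpha\beta^2\le\frac\rho{4a}\norm f^2 .
\]
Consequently $\alpha\norm w\le\norm f+\norm{Dq}\le\big(1+\sqrt{\rho N/(4a)}\big)\norm f$, and hence $a\le m+m\sqrt{\rho N/(4a)}$. If $a>m$, we conclude $(a-m)^3\le a(a-m)^2\le m^2\rho N/4$.

\emph{Second and third bound.} These refine the monotonicity estimate of \cite{KP}. Let $h$ be as in \eqref{h}, so that $\sum_\nu h^\nu=w$. Let $\bar r:=K(\kappa y)/N$ be the mean of the $r_\nu$. From \eqref{h} and $(w,q)\ge0$ we get
\begin{align*}
0&\ge\alpha\norm h_U^2+\sum_\nu(h^\nu,r_\nu)\\
&=\frac\alpha N\norm w^2+(w,\bar r)+\sum_\nu\Big(\alpha\norm{h^\nu-\tfrac wN}^2+(h^\nu-\tfrac wN,r_\nu-\bar r)\Big).
\end{align*}
By Young's inequality,
\begin{equation}\label{var}
\int_\Omega(a+\kappa)y^2\le\frac N{4\alpha}\sum_\nu\norm{r_\nu-\bar r}^2 .
\end{equation}
Since $\sum_\nu(\chi_\nu-\kappa/N)^2=\kappa-\kappa^2/N$, the right-hand side is at most $\frac1{4a}\int_\Omega(N\kappa-\kappa^2)y^2$. Thus $\int_\Omega\big((2a+\kappa)^2-N\kappa\big)y^2\le0$, which gives the second bound.

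By duality, $\norm{r_\nu}\le c_K\norm{\chi_\nu y}_{L^1(\Omega)}\le c_K|\Omega_\nu|^{1/2}\norm{\chi_\nu y}$. Therefore
\[
\sum_\nu\norm{r_\nu-\bar r}^2\le\sum_\nu\norm{r_\nu}^2\le c_K^2\,m\max_\nu|\Omega_\nu|\,\norm y^2 ,
\]
and \eqref{var} gives the third bound.
\end{proof}

For partitions into sets of equal measure, the third bound is independent of both $N$ and $\rho$. For general partitions, the exponents in the first two bounds are optimal.

\begin{theorem}\label{thm:growth}
For $N\ge2$ and $\rho\ge0$ let $\alpha^{\max}(N,\rho)$ be the supremum of $\alpha_*$ over all partitions of $\Omega$ into $N$ observation sets. Put $L:=\min\{(\rho N)^{1/3},N^{1/2}\}$. For every $\varepsilon\in(0,1)$ there is $c=c(\Omega,\varepsilon)>0$ such that
\[
c\,(1+L)^{1-\varepsilon}\le\alpha^{\max}(N,\rho)\le\lambda_1^{-2}(1+L).
\]
\end{theorem}
\begin{proof}
The upper bound follows from Theorem \ref{thm:aug} with $\kappa\equiv1$. The lower bound is proved in the appendix.
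\end{proof}

\section{Semi-smooth Newton Method}\label{sec:ssn}
We analyze the iteration
\begin{equation}\label{newton}
u_{k+1}=u_k-D_NG(u_k)^{-1}G(u_k),\qquad D_NG(u):=M_{\dd(Su)} .
\end{equation}
This is the method of \cite[Section 4]{KP}. It is equivalent to the active-set method of \cite[Section 5]{KP}, so our results apply to both.

\subsection{Approximation Properties}
For $z\in X$ consider the sets
\[
\mathcal A^{\nu,a}(z):=\{s^\nu(z)\le u_a^\nu\},\qquad\mathcal A^{\nu,b}(z):=\{s^\nu(z)\ge u_b^\nu\},\qquad\mathcal Y(z):=\{z>\phi\}.
\]
By (K3), $s^\nu$ is nonincreasing with respect to the pointwise order. Hence $\mathcal A^{\nu,a}(z)$ and $\mathcal Y(z)$ grow with $z$, while $\mathcal A^{\nu,b}(z)$ shrinks. The functional
\[
\omega(z):=|\mathcal Y(z)|+\sum_\nu\big(|\mathcal A^{\nu,a}(z)|-|\mathcal A^{\nu,b}(z)|\big)
\]
is therefore nondecreasing. Below, real numbers are identified with constant functions.

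\begin{definition}
A function $z\in X$ is \emph{stable} if $\omega(z+\varepsilon)-\omega(z-\varepsilon)=O(\varepsilon)$ as $\varepsilon\downarrow0$. An equilibrium $\bar u$ is \emph{regular} if $S\bar u$ is stable and $D_NG(\bar u)$ is invertible.
\end{definition}

Stability is a variant of the quantitative strict complementarity conditions that are assumed in \cite{Ul,HU} to obtain higher-order estimates. Part a) of the next lemma is the usual semi-smoothness \cite{HIK,Ul,KP}, and part b) follows the idea of \cite{Ul,HU}. The new point, proved in Section \ref{sec:generic}, is that regularity holds generically.

\begin{lemma}\label{lem:approx}
Let $z\to\bar z$ in $X$.
\begin{itemize}
\item[a)] We have $\norm{T_{\dd(z,\bar z)}-T_{\dd(z)}}_{X\to U}\to0$.
\item[b)] If $\bar z$ is stable, then
\[
\norm{T_{\dd(z,\bar z)}-T_{\dd(\bar z)}}_{X\to U}+\norm{T_{\dd(z)}-T_{\dd(\bar z)}}_{X\to U}=O\big(\norm{z-\bar z}_\infty^{1/2}\big).
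\]
In particular, $W$ is Fr\'echet differentiable at $\bar z$ with derivative $-\alpha^{-1}T_{\dd(\bar z)}$.
\end{itemize}
\end{lemma}
\begin{proof}
By (K1),
\begin{equation}\label{Tlip}
\norm{T_\dd-T_{\dd'}}_{X\to U}\le C\norm{\dd-\dd'}_{L^2(\Omega)^{N+1}}\qquad\text{for all }\dd,\dd'\in\DD .
\end{equation}

a) Let $\delta:=\norm{s^\nu(z)-s^\nu(\bar z)}_\infty$, which tends to zero. We have $d_\nu(z,\bar z)=d_\nu(z)$ except at points where $0<|s^\nu(\bar z)-u_a^\nu|\le\delta$ or $0<|s^\nu(\bar z)-u_b^\nu|\le\delta$. Likewise $e(z,\bar z)=e(z)$ except where $0<|\bar z-\phi|\le\norm{z-\bar z}_\infty$. The measures of these sets tend to zero, and \eqref{Tlip} applies.

b) Let $\varepsilon:=\norm{z-\bar z}_\infty$. Let $E_\varepsilon$ be the set of points whose membership in one of the sets $\mathcal A^{\nu,a}$, $\mathcal A^{\nu,b}$, $\mathcal Y$ differs between $\bar z-\varepsilon$ and $\bar z+\varepsilon$. Then $|E_\varepsilon|\le\omega(\bar z+\varepsilon)-\omega(\bar z-\varepsilon)=O(\varepsilon)$. By monotonicity, outside $E_\varepsilon$ all memberships are the same for $z$ and $\bar z$. Hence $\dd(z,\bar z)=\dd(z)=\dd(\bar z)$ there. Now use \eqref{Tlip} and \eqref{secant}.
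\end{proof}

\subsection{Convergence Analysis}
\begin{theorem}\label{thm:newton}
Let $\rho\ge0$ and let $\bar u$ be an equilibrium.
\begin{itemize}
\item[a)] If $\alpha>\alpha_*$, then \eqref{newton} is well defined for every $u_0\in U$. It converges superlinearly to $\bar u$ if $u_0$ is close to $\bar u$.
\item[b)] Let $\alpha>0$ be arbitrary and let $\bar u$ be regular. If $u_0$ is close to $\bar u$, then \eqref{newton} is well defined, converges to $\bar u$, and satisfies
\[
\norm{u_{k+1}-\bar u}_U\le C\norm{u_k-\bar u}_U^{3/2}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
By \eqref{secant},
\begin{equation}\label{err}
u_{k+1}-\bar u=\frac1\alpha D_NG(u_k)^{-1}\big(T_{\dd(Su_k)}-T_{\dd(Su_k,S\bar u)}\big)S(u_k-\bar u).
\end{equation}
In case a) the inverses are uniformly bounded by Lemma \ref{lem:inv}. In case b) they exist and are bounded near $\bar u$, because $D_NG$ is continuous at $\bar u$ by Lemma \ref{lem:approx} b). By Lemma \ref{lem:approx}, the right-hand side of \eqref{err} is $o(\norm{u_k-\bar u}_U)$ in case a) and $O(\norm{u_k-\bar u}_U^{3/2})$ in case b). The assertions follow by induction.
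\end{proof}

For $\rho=0$, part a) applies whenever $\alpha>m\Lambda$. This constant is optimal for Newton's method as well. Indeed, Theorem \ref{thm:const} gives non-isolated equilibria at $\alpha=m\Lambda$, and the iteration cannot leave an equilibrium.

\begin{remark}
Lemma \ref{lem:inv}, Theorem \ref{thm:unique} a), b) and Theorem \ref{thm:newton} a) use neither symmetry nor the maximum principle. With $K^*$ in place of $K$ in $s^\nu$, $T_\dd$ and $\pi^\nu$, they hold for every linear state equation whose solution operator and its adjoint satisfy (K1).
\end{remark}

\section{Newton Iteration for Arbitrary Regularization Parameters}\label{sec:generic}
We now drop every condition on $\alpha$. By the last example, some data have to be excluded. It suffices to shift all desired states and the state bound by one and the same polynomial.

The finite-dimensional reduction follows the proof of the Sard--Smale theorem \cite{Sm}, and generic oddness is classical for finite games \cite{Ha}. Since $G$ is not $C^1$, the Sard--Smale theorem itself does not apply. We obtain the required differentiability from the monotonicity of $\omega$.

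\begin{theorem}\label{thm:generic}
Let $\alpha>0$ and $\rho\ge0$. There is $\ell=\ell(\Omega,N,\alpha,\rho)$ such that the following holds for all observation sets and all data. For Lebesgue almost every polynomial $v$ of degree at most $\ell$, problem \eqref{P} with $y_d^\nu-v$ and $\psi-v$ in place of $y_d^\nu$ and $\psi$ has a finite, odd number of equilibria, and all of them are regular. In particular, \eqref{newton} converges locally to each of them with order $3/2$.
\end{theorem}
\begin{proof}
In this proof $W$, $\omega$ and $\dd(\cdot)$ refer to the unshifted data. The corresponding objects of the shifted problem are obtained by adding $v$ to the argument. Hence its equilibria $u$ correspond bijectively, via $z=Su+v$ and $u=W(z)$, to the solutions of
\begin{equation}\label{state}
z-SW(z)=v,\qquad z\in X .
\end{equation}
Such an equilibrium is regular if $z$ is stable and $M_{\dd(z)}$ is injective.

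\emph{Step 1: reduction to finite dimensions.} By \eqref{secant}, $W\colon X\to U$ is Lipschitz continuous with constant $L_W:=\sqrt{N|\Omega|}\,(1+\rho)/(\alpha\lambda_1)$. The operator $S\colon U\to X$ is compact and $U$ is a Hilbert space, so $S$ is a norm limit of operators of finite rank. Since polynomials are dense in $X$, there are $\ell$ and a splitting into bounded linear operators
\[
S=S_0+S_1,\qquad S_0(U)\subset V,\qquad L_W\norm{S_1}_{U\to X}\le\tfrac14 ,
\]
where $V$ is the space of polynomials of degree at most $\ell$. By the contraction principle, for every $\xi\in V$ there is a unique $Z(\xi)\in X$ with $Z(\xi)=\xi+S_1W(Z(\xi))$. The map $Z$ is injective and $\frac43$-Lipschitz. Consequently
\begin{equation}\label{nearid}
\norm{Z(\xi)-Z(\xi')-(\xi-\xi')}_\infty\le\tfrac13\norm{\xi-\xi'}_\infty .
\end{equation}
Define the Lipschitz map
\[
H\colon V\to V,\qquad H(\xi):=\xi-S_0W(Z(\xi)).
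\]
For $v\in V$, the solutions of \eqref{state} are exactly the functions $Z(\xi)$ with $H(\xi)=v$. Indeed, $Z(\xi)-SW(Z(\xi))=H(\xi)$, and a solution $z$ equals $Z(\xi)$ for $\xi=v+S_0W(z)$.

\emph{Step 2: $Z(\xi)$ is stable for almost every $\xi$.} The space $V$ contains the constants. By \eqref{nearid},
\[
Z(\xi+t)\ge Z(\xi)+\tfrac23t\qquad\text{for all }\xi\in V,\ t\ge0 .
\]
For fixed $\xi$, the function $g(t):=\omega(Z(\xi+t))$ is therefore nondecreasing on $\R$, and
\[
\omega(Z(\xi+t)+\varepsilon)-\omega(Z(\xi+t)-\varepsilon)\le g(t+2\varepsilon)-g(t-2\varepsilon).
\]
So $Z(\xi+t)$ is stable whenever $g$ is differentiable at $t$. By Lebesgue's theorem this is the case for almost every $t$.

Each term of $\omega$ is semicontinuous on $X$ by Fatou's lemma. Moreover, $z$ is stable if and only if $\sup_{j\in\mathbb N}j\,(\omega(z+1/j)-\omega(z-1/j))<\infty$. Hence $\mathcal N_1:=\{\xi:Z(\xi)\text{ is not stable}\}$ is a Borel set. By Fubini's theorem it is a null set.

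\emph{Step 3: invertibility.} Let $\xi\notin\mathcal N_1$ and $z:=Z(\xi)$. By Lemma \ref{lem:approx} b), $W$ has the Fr\'echet derivative $W':=-\alpha^{-1}T_{\dd(z)}$ at $z$, and $\norm{S_1W'}_{X\to X}\le\frac14$. Since $Z$ is Lipschitz continuous, its defining equation gives
\[
(\Id-S_1W')\big(Z(\xi+\eta)-Z(\xi)\big)=\eta+o(\norm\eta_\infty),\qquad\eta\in V .
\]
Thus $Z$ and $H$ are differentiable at $\xi$, with
\[
H'(\xi)\eta=\eta-S_0W'(\Id-S_1W')^{-1}\eta .
\]
Suppose that $\det H'(\xi)\ne0$ and $M_{\dd(z)}h=0$. Then $y:=Sh$ satisfies $h=W'y$ and $y=SW'y$. Hence $\eta:=(\Id-S_1W')y=S_0W'y$ lies in $V$ and satisfies $H'(\xi)\eta=0$. It follows that $\eta=0$, $y=0$ and $h=0$. So $M_{\dd(z)}$ is injective.

\emph{Step 4: conclusion.} Let $\mathcal N:=\mathcal N_1\cup\{\xi\notin\mathcal N_1:\det H'(\xi)=0\}$. The area formula for Lipschitz maps \cite[Section 3.3]{EG} gives
\[
|H(\mathcal N)|\le\int_{\mathcal N}|\det H'|=0 .
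\]
Let $v\in V\setminus H(\mathcal N)$. By Step 3, all equilibria of the shifted problem are regular.

Since $W$ maps into the bounded set $\Uad$, the map $H-\Id$ is bounded. Hence $H^{-1}(v)$ is compact, and the Brouwer degree of $H$ over $v$ on a large ball is $1$. At each $\xi\in H^{-1}(v)$ the map $H$ has an invertible derivative. So $\xi$ is isolated in $H^{-1}(v)$, and the linear homotopy from $H$ to its linearization shows that the local degree is $\pm1$. Thus $H^{-1}(v)$ is finite. The local degrees add up to $1$, so their number is odd.
\end{proof}

Finiteness and superlinear convergence persist under small perturbations of the data.

\begin{corollary}
Fix $\alpha>0$, $\rho\ge0$, the observation sets, the control bounds and $\mu$. For all $b=(y_d,\psi)$ in an open and dense subset of $U\times X$, problem \eqref{P} has finitely many equilibria, and \eqref{newton} converges locally superlinearly to each of them.
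\end{corollary}
\begin{proof}
By Theorem \ref{thm:generic}, the data $b$ with finitely many equilibria, all of them regular, are dense. We show that the assertion holds in a neighborhood of each such $b$.

Let $\bar u$ be an equilibrium for $b$ and $\bar z:=S\bar u$. By (K3), $s^\nu(\bar z+\varepsilon)<s^\nu(\bar z)<s^\nu(\bar z-\varepsilon)$ in $\Omega$. Hence the sets $\{s^\nu(\bar z)=u_a^\nu\}$, $\{s^\nu(\bar z)=u_b^\nu\}$ and $\{\bar z=\phi\}$ lie in every set $E_\varepsilon$ from the proof of Lemma \ref{lem:approx}. So they are null sets. By dominated convergence and \eqref{Tlip}, $D_NG$ is continuous at $(\bar u,b)$ jointly in the control and the data. Its inverse is therefore bounded near $(\bar u,b)$.

If $b_j\to b$ and $u_j$ is an equilibrium for $b_j$, then by (K1) a subsequence of $(u_j)$ converges strongly to an equilibrium for $b$. Hence, for data near $b$, the inverse of $D_NG$ is bounded near every equilibrium. Superlinear convergence follows from \eqref{err} and Lemma \ref{lem:approx} a). It implies that the equilibria are isolated. They form a compact set, so there are finitely many.
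\end{proof}

\section*{Appendix}
We prove the lower bound in Theorem \ref{thm:growth}. The idea is to construct an oscillating state that decays geometrically. Its large part is sustained by $N-2$ players who react only to the penalty. The other two players have to supply only the small tail.

\begin{proof}
By Theorem \ref{thm:const} and monotonicity in $\rho$, we have $\alpha^{\max}\ge\Lambda$. So we may assume $2^k\le L<2^{k+1}$ with an integer $k\ge2$. Then
\[
N\ge4^k,\qquad\rho N\ge8^k .
\]
Let $\gamma:=2^{1+\varepsilon/2}\in(2,3)$ and fix $\theta,\eta>0$ with
\[
\frac1{\gamma+1}<\theta-\eta<\theta+\eta<\frac13 .
\]
Note that $2\eta<\theta$. All constants $c,C,c_0,c_1>0$ below depend only on $\Omega$ and $\varepsilon$.

\emph{Step 1: two functions of one variable.} Let $Y_0$ be the continuous piecewise linear function with the nodal values
\[
Y_0(j)=(-2)^{-j}\quad(0\le j\le k+1),\qquad Y_0(k+2)=0 .
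\]
Let $Q_0$ be the one with the nodal values
\[
Q_0(j-\theta)=(-\gamma)^j\quad(1\le j\le k),\qquad Q_0(k+1-\theta)=0 .
\]
Both are constant to the left of their first node and to the right of their last node. Let $Y$ and $Q$ be their convolutions with an even mollifier $\delta_\eta\ge0$ supported in $[-\eta,\eta]$. The slopes of $Y_0$ and $Q_0$ alternate in sign, so
\[
-Y''(t)=\sum_{j=0}^{k+2}a_j\delta_\eta(t-j),\qquad-Q''(t)=\sum_{j=1}^{k+1}b_j\delta_\eta(t-j+\theta),
\]
with $0<(-1)^ja_j\le C2^{-j}$ and $0<(-1)^jb_j\le C\gamma^j$. For $|\tau-\theta|\le\eta$ we have
\begin{align*}
Y(j-\tau)&=(-2)^{-j}(1-3\tau)&&(1\le j\le k+1),\\
Q(j-\theta+\tau)&=-(-\gamma)^j\big((\gamma+1)\tau-1\big)&&(1\le j\le k-1),
\end{align*}
and $Q=-\gamma$ on $[-\eta,\eta]$. The factors $1-3\tau$ and $(\gamma+1)\tau-1$ are at least $c$. Hence $Y$ has the sign of $b_j$ on the support of the $j$-th term of $-Q''$. For $j\le k-1$, the function $Q$ has the sign of $-a_j$ on the support of the $j$-th term of $-Y''$. Let $F$ be the sum of the three terms of $-Y''$ with $j\ge k$. We obtain
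\[
-Q''=EY,\qquad-Y''=-DQ+F,
\]
with functions $0\le E\le C(2\gamma)^k$ and $0\le D\le C$. Moreover $|F|\le C2^{-k}$ and $|Q|\le\gamma^k$.

\emph{Step 2: transfer to $\Omega$.} Fix a closed ball $B=\{|x-x_0|\le2r\}\subset\Omega$. Let $\zeta$ be the radial harmonic function on $\{r\le|x-x_0|\le2r\}$ that equals $0$ on the inner and $1$ on the outer boundary. Put $t(x):=(k+4)\zeta(x)-1$, so that $\Delta t=0$ and $|\nabla t|^2\le Ck^2$. For a parameter $\sigma>0$ define
\[
y:=Y\circ t,\qquad q:=\sigma\gamma^{-k}\,Q\circ t ,
\]
extended by constants to the inner ball and by zero outside $B$. These functions belong to $C_c^\infty(\Omega)$, and $|q|\le\sigma$. By Step 1,
\[
-\Delta q=ey,\qquad-\Delta y=-\hat Dq+\hat F,
\]
where $e$, $\hat D$, $\hat F$ vanish outside $B$ and
\[
0\le e\le C\sigma k^22^k,\qquad0\le\hat D\le Ck^2\gamma^k/\sigma,\qquad|\hat F|\le Ck^22^{-k}.
\]
We have $y=1$ on the inner ball. Also $y\le-c$ on the shell $\{|t-1+\theta|\le\eta\}$, whose measure is at least $c/k$. By (K3), $Ky_\pm\ge c_0/k$ on $B$. Now choose
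\[
\sigma:=c_1k^{-2}\min\{1,\rho2^{-k}\},
\]
with $c_1$ so small that $e\le\rho$ and $\sigma\le c_0/(2k)$.

\emph{Step 3: the game.} Let $\Omega_1:=\{y>0\}$ and $\Omega_2:=\{y<0\}$. The set $\{y=0\}$ contains $\Omega\setminus B$, and we divide it into sets $\Omega_3,\dots,\Omega_N$ of positive measure. Since $K(ey)=q$, on $B$ we have
\[
\pi^1=Ky_++q\ge\frac{c_0}{2k},\qquad\pi^2=-Ky_-+q\le-\frac{c_0}{2k},\qquad\pi^\nu=q\quad(\nu\ge3).
\]
On $B$ define
\[
d_1:=\frac{\alpha\hat F_-}{\pi^1},\qquad d_2:=\frac{\alpha\hat F_+}{|\pi^2|},\qquad d_\nu:=\frac{\alpha\hat D}{N-2}\quad(\nu\ge3),
\]
and let all $d_\nu$ vanish elsewhere. Then $\sum_\nu d_\nu\pi^\nu=\alpha(\hat Dq-\hat F)=\alpha\Delta y$, which is \eqref{sing}.

It remains to ensure $d_\nu\le1$. We have $d_1,d_2\le C\alpha k^32^{-k}$. Since $\sigma N\ge c_1k^{-2}4^k$, we have $d_\nu\le C\alpha k^4(\gamma/4)^k$ for $\nu\ge3$. Because $\gamma>2$, all these bounds are at most $1$ for $\alpha=ck^{-4}(4/\gamma)^k$. Therefore
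\[
\alpha_*\ge ck^{-4}2^{(1-\varepsilon/2)k}.
\]
Since $1+L\le2^{k+2}$ and $k^4\le C2^{\varepsilon k/2}$, this is at least a constant times $(1+L)^{1-\varepsilon}$.
\end{proof}

\end{document}
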